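\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\def\EB{{\mathbb E}}
\def\RB{{\mathbb R}}
\def\PM{{\mathcal P}}
\def\LM{{\mathcal L}}
\def\FM{{\mathcal F}}
\def\GM{{\mathcal G}}
\def\CM{{\mathcal C}}
\def\Sym{\mathrm{Sym}}
\def\spn{\mathrm{span}}

\title{On the Optimal Use of Local Computation\\ under Byzantine-Robust Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Most methods for Byzantine-robust distributed learning see the workers only through a robust aggregator and use nothing but its error guarantee. We ask how many iterations any such method needs on smooth non-convex problems with i.i.d.\ data, when each worker computes $B$ stochastic gradients per iteration and may use them in any way. We determine the answer up to one logarithmic factor for every $B$, and up to a constant for small and for large $B$. The iteration number falls in proportion to $1/B$ until $B^*\asymp\delta\sigma^2/\epsilon^2$, where $\delta$ is the Byzantine fraction, $\sigma^2$ is the variance and $\epsilon$ is the target gradient norm. Our main theorem says that computation beyond $B^*$ saves only a logarithmic factor, whatever the local updates and messages are. Thus a constant number of iterations requires $B$ to be exponential in $1/\epsilon^2$. If either the noise or the aggregator is removed, one iteration with polynomial $B$ suffices. We also give a method that attains the logarithmic saving.
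\end{abstract}

\section{Introduction}

In Byzantine-robust distributed learning (BRDL), a server trains a model with $m$ workers, of which a fraction $\delta$ may send arbitrary messages. The standard defence passes the messages through a robust aggregator \cite{blanchard,yin,karimireddy}. The analysis then uses a single property: the squared aggregation error is at most $O(\delta)$ times the variance of the honest messages \cite{karimireddy,nnm}.

This property rewards large batches, which reduce the variance. Under a fixed computation budget, however, large batches leave few iterations. Yang, Shi and Li \cite{yang} studied this conflict for two momentum methods, ByzSGDm and ByzSGDnm. They minimized convergence upper bounds over the batch size $B$ and found that the minimizer increases with $\delta$. An upper bound cannot tell whether the conflict belongs to these methods or to the problem. In particular, a worker could spend its $B$ gradients on many local updates, so that few iterations need not mean few updates.

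Without a robust aggregator, this escape is real. A single worker finds an $\epsilon$-stationary point with polynomially many gradients and one message \cite{ghadimi}. For convex problems, the better of mini-batching and running alone is nearly optimal \cite{woodworth}. In BRDL, local updates have been analyzed for specific methods \cite{data,allouah24}. The closest general lower bound we know is due to Shi et al.\ \cite{shi}. They show that $\Omega(\delta\sigma^2/\epsilon^4)$ gradients per worker are needed against a worst-case aggregator. In their model all workers query the same points, taken from the span of the server's iterates, and send non-negative combinations of gradients. Local updates are therefore excluded.

We allow arbitrary local computation, memory, shared randomness and messages. Our contributions are as follows.
\begin{itemize}
\item We prove that the largest batch size that wastes no computation is $B^*\asymp\max\{1,\delta\sigma^2/\epsilon^2\}$. This is tight up to a constant for mini-batch methods and up to a logarithm for all methods.
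\item We prove that computation beyond $B^*$ reduces the iteration number by at most a logarithmic factor. This is the main result. Its proof constructs a loss on which arbitrarily small noise drives the workers in almost orthogonal directions, and shows that no encoding carries their progress through the aggregator.
\item We give a method with local updates that matches the lower bound for large $B$. So the logarithm is necessary.
\end{itemize}

\section{Preliminary}

The task is to find $\hat w\in\RB^d$ with $\EB\|\nabla F(\hat w)\|\le\epsilon$, starting from $w_0=0$. One gradient computation at $w$ returns $g(w,\xi)$ for a fresh independent sample $\xi$. This is the usual stochastic oracle model \cite{arjevani}, and $g(\cdot,\xi)$ need not be a gradient field. Norms of vectors are Euclidean.

\begin{assumption}[Bounded variance]
$\EB g(w,\xi)=\nabla F(w)$ and $\EB\|g(w,\xi)-\nabla F(w)\|^2\le\sigma^2$ for all $w$.
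\end{assumption}
\begin{assumption}[Bounded gap]
$F(0)-\inf F\le F_0$.
\end{assumption}
\begin{assumption}[$L$-smoothness]
$\nabla F$ is $L$-Lipschitz.
\end{assumption}

For vectors $x_1,\dots,x_m$ and $S\subseteq[m]$, let $\bar x_S$ be the mean over $S$ and let $V_S=|S|^{-1}\sum_{i\in S}\|x_i-\bar x_S\|^2$.

\begin{definition}[Admissible output]\label{def:adm}
A vector $u$ is admissible for $x_1,\dots,x_m$ if $\|u-\bar x_S\|^2\le c\delta V_S$ for every $S$ with $|S|\ge(1-\delta)m$.
\end{definition}

This is the deterministic robustness condition of \cite{nnm,shi}. Taking expectations gives the $(\delta_{\max},c)$-robustness used in \cite{karimireddy,yang}. Throughout, $\sigma>0$, $\delta\le1/4$, $\delta m$ is a positive integer, and $c\ge700$ is a fixed constant. We have not optimized these numbers.

\begin{definition}[Aggregator-based algorithm]
All parties share a random seed. In each iteration $t=1,\dots,T$, every non-Byzantine worker makes $B$ gradient computations at adaptively chosen points and sends a vector. The messages may have any common finite dimension. Points and messages are arbitrary measurable functions of the seed, the worker's index, its own past gradients and $u_1,\dots,u_{t-1}$. An adversary who knows the problem and the whole past then selects an admissible $u_t$, which everyone receives. The output $\hat w$ is a function of the seed, $u_1,\dots,u_T$ and fresh random bits.
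\end{definition}

The definition covers momentum, normalization, local updates and coordinate-wise methods. It does not cover servers that inspect individual messages, such as those of \cite{alistarh,allenzhu}. We call an algorithm \emph{mini-batch} if each worker uses only one point per iteration.

Let $T^*(B)$ be the least $T$ such that, in every dimension, some aggregator-based algorithm reaches accuracy $\epsilon$ for all problems, all sets of at most $\delta m$ Byzantine workers and all admissible outputs. We write
\[
\kappa=\frac{LF_0}{\epsilon^2},\qquad \bar B=\frac{\sigma^2}{\epsilon^2},\qquad
\Lambda=\log\Big(\kappa\big(1+B/\bar B\big)\log\frac1\delta\Big).
\]
The letter $C$ denotes absolute constants, which in upper bounds may depend on $c$.

\section{Methodology}

\subsection{Effect of Batch Size on the Iteration Number}

We begin with the main result. All proofs are in the appendix.

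\begin{theorem}[Lower bounds]\label{thm:lower}
There is a constant $C$ such that the following hold for $\kappa\ge C$ and all $B\ge1$, even if no worker is actually Byzantine.
\begin{enumerate}
\item[(a)] $\displaystyle T^*(B)\ge\frac\kappa C\max\Big\{\frac{\delta\bar B}{B},\ \frac1{1+B^2/(\delta\bar B^2)},\ \frac1B\Big\}$. Mini-batch algorithms also need $T\ge\kappa/C$.
\item[(b)] If $\delta m\ge C\log\kappa$, then $\displaystyle T^*(B)\ge\frac{\kappa}{C\Lambda}$.
\end{enumerate}
\end{theorem}

The first and third terms of (a) extend the homogeneous-data bound of \cite{shi} to arbitrary algorithms. Part (b) is of a different kind. It holds when each worker has enough gradients to solve the whole problem alone, and it depends on $\sigma$ only through a logarithm.

For fixed $\delta$, part (b) shows that $T=O(1)$ requires $B\ge\bar Be^{\Omega(\kappa)}$. Both the noise and the aggregator are needed for this.
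\begin{itemize}
\item If $\sigma=0$, all honest workers can run $O(\kappa)$ steps of gradient descent and send the same point. That point is the only admissible output.
\item If the server can read one honest worker directly, one iteration with $B=O(\kappa(1+\bar B))$ suffices \cite{ghadimi}.
\end{itemize}

Table~\ref{tab} combines Theorem~\ref{thm:lower} with the upper bound of the next subsection.

\begin{table}[h]
\centering
\caption{The minimax iteration number for $\kappa\ge C$ and $\delta m\ge C\log\kappa$.}\label{tab}
\begin{tabular}{ll}
\toprule
Gradients per iteration & $T^*(B)$\\
\midrule
$B\le\delta\bar B$ & $\Theta(\kappa\delta\bar B/B)$\\
$\delta\bar B\le B\le\sqrt\delta\,\bar B$ & $\Theta(\kappa)$\\
$\sqrt\delta\,\bar B\le B\le\bar B\kappa\log(1/\delta)$ & between $\Omega(\kappa/\Lambda)$ and $O(\kappa)$\\
$B\ge\bar B\kappa\log(1/\delta)$ & $\Theta\big(1+\kappa/\min\{B,\log(B/\bar B)\}\big)$\\
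\bottomrule
\end{tabular}
\end{table}

Multiplying the bounds by $B$ gives the optimal batch size.

\begin{proposition}
Let $\kappa\ge C$ and $B^*=\lceil\delta\bar B\rceil$. The least number of gradients per worker is $\Theta(\kappa B^*)$, and every $B\le B^*$ attains it. For $B>B^*$, mini-batch algorithms need $\Omega(\kappa B)$ gradients per worker. If $\delta m\ge C\log\kappa$, all algorithms need $\Omega(\kappa B/\Lambda)$.
\end{proposition}

Now fix the total computation $\CM=TBm(1-\delta)$ as in \cite{yang}, and let $\epsilon$ be the best attainable accuracy. When $\kappa\ge C$ and $\delta\bar B\ge1$, the proposition gives
\[
\epsilon^2\asymp\sigma\sqrt{\frac{\delta mLF_0}{\CM}},\qquad B^*\asymp\sigma\sqrt{\frac{\delta\,\CM}{mLF_0}}.
\]
So the optimal batch sizes form an interval, whose right endpoint grows as $\sqrt{\delta\CM}$. The two values recommended in \cite{yang} grow as $\CM^{1/3}$ and $\CM^0$, and both lie in this interval for large $\CM$. Moreover, Theorem 2 of \cite{yang} with zero momentum and $B=CB^*$ gives $T=O(\kappa)$. Hence ByzSGDnm has optimal total computation among all aggregator-based algorithms.

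\subsection{SGD with Local Preview}

A gradient step of length $1/L$ at most doubles the distance between two points. Honest workers therefore stay close to each other for about $\log(B/\bar B)$ local steps. Algorithm~\ref{alg} uses this to perform several updates per iteration.

\begin{algorithm}[h]
\caption{SGD with local preview}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} iteration number $T$, local step number $H$, local batch size $b$; set $w=0$.
\FOR{$t=1$ \textbf{to} $T$}
\STATE Each worker runs $H$ SGD steps from $w$, with step size $1/L$ and batch size $b$.
\STATE Each worker sends the concatenation of its $H$ batch gradients.
\STATE The server receives the aggregate $(u^0,\dots,u^{H-1})$.
\STATE For $h=0,\dots,H-1$, the server records $w$ and sets $w\leftarrow w-u^h/L$.
\ENDFOR
\STATE \textbf{Output:} a uniformly random recorded point.
\end{algorithmic}
\end{algorithm}

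\begin{theorem}[Upper bound]\label{thm:upper}
For $\kappa\ge1$ and all $B\ge1$,
\[
T^*(B)\le1+C\kappa\Big(\frac{\delta\bar B}{B}+\frac1{\min\{B,\log(2+B/\bar B)\}}\Big).
\]
\end{theorem}

\section{Limits on Convergence}

This section states the four lemmas behind Theorem~\ref{thm:lower}. The first two describe what an aggregator can conceal.

\begin{lemma}\label{lem:drop}
For every set of at most $\delta m$ workers, some admissible vector is a function of the other workers' messages only.
\end{lemma}

\begin{lemma}\label{lem:public}
Let $x_1,\dots,x_m$ be conditionally independent given a random variable $\Theta$. Suppose that
\[
\EB\big\|\EB[h(x_i)\mid\Theta]-\EB h(x_i)\big\|^2\le\tau
\]
for all $i$ and all vector-valued $h$ with $\|h\|\le1$. Then some deterministic vector is admissible with probability at least $1-4e^{-\delta m/1700}-800\tau/\delta^2$.
\end{lemma}

Thus nearly independent messages can be answered without reading them, as in statistical query lower bounds \cite{kearns}. The deterministic vector is a version of Huber's joint location and scale estimate \cite{huber}.

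Next we define the hard function. For a Euclidean space $W$, let $\Sym(W)$ be the symmetric matrices on $W$ with the Frobenius norm. If $W$ is a subspace, we identify $\Sym(W)$ with the symmetric matrices whose range lies in $W$. Given integers $K$ and $D$, put
\[
Y_0=\RB,\qquad X_l=\Sym(Y_{l-1}),\qquad Y_l=X_l\oplus\RB^D\qquad(1\le l\le K).
\]
A point of $E=X_1\oplus Y_1\oplus\dots\oplus X_K\oplus Y_K$ has $2K$ ordered blocks $z=(x_1,y_1,\dots,x_K,y_K)$. We set $y_0=1$, and we use the natural orthonormal coordinates on $E$. For a symmetric matrix, $x=x^++x^-$ is the decomposition into orthogonal positive and negative semidefinite parts.

Fix smooth monotone functions on $[0,\infty)$ as follows:
\begin{itemize}
\item $\chi=1$ on $[0,5]$, $\chi=0$ on $[10,\infty)$, and $|\chi'|\le0.3$;
\item $\varphi=0$ on $[0,1]$, $\varphi'=1$ on $[2,3]$, and $\varphi$ is constant on $[4,\infty)$;
\item $\psi=0$ on $[0,2]$ and $\psi=1$ on $[3,\infty)$.
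\end{itemize}
Let $\gamma(x)=\psi(\|x^+\|)\,x/\|x\|$ with $\gamma(0)=0$, and let $\Gamma(y,x)=\chi(\|y\|)\chi(\|x\|)\,y^\top xy$. Define
\[
\Phi(z)=\sum_{l=1}^K\Big[\frac A2\|x_l^-\|^2-A\varphi(\|x_l^+\|)-\Gamma(y_{l-1},x_l)+\frac M2\|y_l\|^2-M\chi(\|y_l\|)\langle y_l,\gamma(x_l)\rangle\Big].
\]
Descent pushes $x_l$ towards $y_{l-1}y_{l-1}^\top$ and copies the direction of $x_l$ into $y_l$. Each link therefore squares the correlation between two workers.

\begin{lemma}\label{lem:chain}
There are absolute constants $A,M,C_0$ such that the following hold for all $K$ and $D$.
\begin{enumerate}
\item[(i)] $\nabla\Phi$ is $C_0$-Lipschitz, $\Phi(0)=0$, $\|\nabla\Phi(0)\|=1$, $\Phi\ge-C_0K$, and $\langle\nabla\Phi(z),z\rangle\ge-C_0\sqrt K\|z\|$.
\item[(ii)] If $z$ vanishes after block $\ell$, then $\nabla\Phi(z)$ vanishes after block $\ell+1$, and its block $\ell+1$ has norm at most $C_0$.
\item[(iii)] If $0\le\theta\le0.1$ and $\|\nabla\Phi(z)+\theta z\|\le0.1$, then $\|x_K\|\ge3$.
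\end{enumerate}
\end{lemma}

Let $e_{l,J}$ be the $J$-th basis vector of the summand $\RB^D$ of $Y_l$. A \emph{noise vector with index $J$} is $\zeta=\pm s\sum_{l=1}^Ke_{l,J}$, where $s>0$. A \emph{$\nu$-rounding} of $z$ is a vector $\tilde z$ with $\|\tilde z-z\|_\infty\le\nu$ that vanishes in every coordinate where $z$ does. Let $\PM_j$ be the sum of the blocks up to and including $X_j$.

\begin{lemma}\label{lem:decor}
Let $j,k,n\ge1$ with $j+k\le K$, and let $\rho,\omega>0$ satisfy
\begin{equation}\label{eq:k}
\big(1+s^2/(M^2n)\big)^{-2^{k-1}}\le\omega/2 .
\end{equation}
There are coordinate subspaces $E(I)$, $I\subseteq[D]$, with $E(I)\cap E(I')=E(I\cap I')$, such that the following holds for all sufficiently small $\nu$. Consider a sequence of at most $n$ vectors
\[
g_a=\nabla\Phi(\tilde z_a)+\zeta_a,\qquad z_a\in\PM_j+\spn(g_1,\dots,g_{a-1}),\qquad\|z_a\|\le\rho,
\]
where $\tilde z_a$ is a $\nu$-rounding of $z_a$, and the noise vectors $\zeta_a$ have distinct indices forming a set $I$. Then all $g_a$ lie in $E(I)$. Their projections onto $\PM_{j+k}^\perp$ are linearly independent. Every $v$ in the span of these projections satisfies $\|\Pi_{E(\emptyset)}v\|\le\omega\|v\|$.
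\end{lemma}

In words, $k$ links beyond the public blocks $\PM_j$, almost everything that a worker can reach lies in its private coordinates. Condition \eqref{eq:k} holds with a logarithmic $k$.

To handle arbitrary algorithms, we embed $E$ randomly in a much larger space, as in \cite{carmon,arjevani}. A Fisher information bound then turns Lemma~\ref{lem:decor} into the hypothesis of Lemma~\ref{lem:public}. Hence each iteration makes only $k$ more links public, which gives Theorem~\ref{thm:lower}(b). Part (a) uses the same function, with Lemma~\ref{lem:drop} and the Bernoulli noise of \cite{arjevani}. Disagreement between runs caused by gradient noise has been studied for convex problems under the name of reproducibility \cite{ahn}.

\section{Conclusion}

For algorithms that rely only on the guarantee of a robust aggregator, computation is fully useful up to the batch size $\delta\sigma^2/\epsilon^2$ and only logarithmically useful beyond it. To do substantially better, a method must use more than that guarantee, or more than Assumptions 1--3.

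The lower bounds concern worst-case admissible outputs, one use of each sample, and unrestricted dimension. The dimension of our instances is at least doubly exponential in $\kappa$. We leave open the dependence on the dimension, the logarithmic gap in the third row of Table~\ref{tab}, and part (b) for $\delta m<C\log\kappa$.

\appendix
\section{Proof of Theorem~\ref{thm:upper}}

Let $w_r$ be the recorded points, and let $e_r$ be the difference between the vector used at $w_r$ and $\nabla F(w_r)$. Smoothness gives $F(w_{r+1})\le F(w_r)-(\|\nabla F(w_r)\|^2-\|e_r\|^2)/(2L)$. Hence
\begin{equation}\label{eq:gd}
\EB\|\nabla F(\hat w)\|^2\le\frac{2LF_0}{TH}+\max_r\EB\|e_r\|^2 .
\end{equation}

First take $H=1$. Apply Definition~\ref{def:adm} to the set $\GM$ of non-Byzantine workers. Since $1/|\GM|\le2\delta$, we get $\EB\|e_r\|^2\le2(c+2)\delta\sigma^2/b$. Choose $b=\lceil4(c+2)\delta\bar B\rceil$ and collect each batch over $\lceil b/B\rceil$ iterations. With $\lceil4\kappa\rceil$ updates, \eqref{eq:gd} gives $T^*(B)\le C\kappa(1+\delta\bar B/B)$. This proves the theorem when $B<32(1+c)\bar B$.

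Otherwise take $H=\min\{B,\lfloor\log_{16}(B/(2(1+c)\bar B))\rfloor\}\ge1$ and $b=\lfloor B/H\rfloor\ge B/2^H$. Fix an iteration. Let $w^\circ_h$ be exact gradient descent from its starting point, and let $g^\circ=(\nabla F(w_h^\circ))_{h<H}$.

The map $w\mapsto w-\nabla F(w)/L$ is $2$-Lipschitz. By induction, an honest worker's $h$-th point is within $(2^h-1)\sigma/(L\sqrt b)$ of $w_h^\circ$ in root mean square. Its $h$-th batch gradient is thus within $2^h\sigma/\sqrt b$ of $\nabla F(w_h^\circ)$. So its message has mean squared distance at most $v=4^H\sigma^2/(3b)$ from $g^\circ$, and admissibility gives $\EB\|u-g^\circ\|^2\le2(1+c)v$.

The error of the server's $h$-th step is at most $\sum_{h'\le h}\|u^{h'}-\nabla F(w^\circ_{h'})\|\le\sqrt H\|u-g^\circ\|$. Therefore $\EB\|e_r\|^2\le(1+c)16^H\sigma^2/B\le\epsilon^2/2$. By \eqref{eq:gd}, $T=\lceil4\kappa/H\rceil$ suffices. \qed

\section{Proofs of the Lemmas}

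Write $q=\delta m$. Splitting the variance into within-group and between-group parts gives
\begin{equation}\label{eq:sub}
\|\bar x_I-\bar x_S\|^2\le\frac{|S\setminus I|}{|I|}V_S\qquad(\emptyset\ne I\subseteq S).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:drop}}
Among the sets of $m-2q$ workers that avoid the given set, let $S^*$ have the least variance. Let $|S|\ge m-q$. Then $S$ contains a candidate for $S^*$, so $V_{S^*}\le|S|V_S/(m-2q)\le2V_S$. The set $I=S\cap S^*$ has $|I|\ge m/4$, $|S\setminus I|\le2q$ and $|S^*\setminus I|\le q$. Two uses of \eqref{eq:sub} give $\|\bar x_{S^*}-\bar x_S\|\le2\sqrt{8\delta V_S}$. So $\bar x_{S^*}$ is admissible. \qed

\subsection{Proof of Lemma~\ref{lem:public}}
For $r\ge0$ let $H_r(v)=\max_{\|p\|\le1}(\langle p,v\rangle-r\|p\|^2/2)$. The function
\[
\Psi(u,r)=qr+\sum_i\EB\big[H_r(x_i-u)-\|x_i\|\big]
\]
is finite, continuous and convex. For $(u,r)\ne0$, dominated convergence gives $\Psi(\lambda u,\lambda r)/\lambda\to qr+mH_r(u)>0$ as $\lambda\to\infty$. So $\Psi$ has a minimizer, and we take the one of least norm. Put $\pi_i=(x_i-u)/\max\{r,\|x_i-u\|\}$, with $0/0=0$. The optimality conditions give
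\[
\sum_i\EB\pi_i=0\ \text{ and }\ \sum_i\EB\|\pi_i\|^2=2q\quad\text{if }r>0,\qquad\quad\sum_i\EB\|\pi_i\|^2\le2q\quad\text{if }r=0.
\]

By the Minkowski and Chebyshev inequalities, conditioning on $\Theta$ moves the expectations of $\sum\pi_i$ and $\sum\|\pi_i\|^2$ by at most $q/20$, except with probability $800\tau/\delta^2$. We next use Bernstein's inequality in Hilbert space \cite{pinelis}: independent centered vectors with norms at most $2$ and total variance at most $v$ have a sum of norm at least $t$ with probability at most $2\exp(-t^2/(2v+4t/3))$. Apply it given $\Theta$, with $v=2.05q$ and $t=q/20$. With the stated probability, both sums are then within $q/10$ of their expectations. Assume this event.

Let $|S|\ge m-q$ and $I=\{i\in S:\|x_i-u\|\le r\}$. Each $i\in S\setminus I$ has $\|\pi_i\|=1$. Thus $|S\setminus I|\le2.1q$ and $|I|\ge m-3.1q\ge m/5$. By \eqref{eq:sub}, $\|\bar x_I-\bar x_S\|^2\le10.5\,\delta V_S$. If $r=0$, then $\bar x_I=u$ and we are done.

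If $r>0$, then $\|\bar x_I-u\|=r\|\sum_I\pi_i\|/|I|\le3.2qr/|I|\le16\delta r$. The map $x_i\mapsto r\pi_i$ is $1$-Lipschitz, so it does not increase variance. Using $q/|S|\le1/3$,
\[
mV_S\ge r^2\Big(\sum_S\|\pi_i\|^2-\frac{\|\sum_S\pi_i\|^2}{|S|}\Big)\ge r^2\Big(0.9q-\frac{1.21q^2}{|S|}\Big)\ge0.49\,r^2q .
\]
Hence $\|u-\bar x_S\|\le(16/0.7+\sqrt{10.5})\sqrt{\delta V_S}\le\sqrt{700\,\delta V_S}$. \qed

\subsection{Proof of Lemma~\ref{lem:chain}}
The functions $\|x^\pm\|^2/2$ have the $1$-Lipschitz gradients $x^\pm$, since $x^\pm$ are projections onto convex cones. So $\|x^+\|$ has the gradient $x^+/\|x^+\|$, which is bounded and Lipschitz where $\|x^+\|\ge1$. It follows that $\varphi(\|x^+\|)$, $\Gamma(y,x)$ and $\chi(\|y\|)\langle y,\gamma(x)\rangle$ are bounded and have bounded Lipschitz gradients, all with absolute constants. Let $G_1$ and $G_2$ bound the gradients of the last two. Set
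\[
M=4(G_1+1),\qquad A=G_1+MG_2+1 .
\]
Each term of $\Phi$ involves at most two adjacent blocks, and the only unbounded terms are non-negative and homogeneous of degree two. This gives (i). Part (ii) follows because $\gamma$ vanishes near $0$ and $\Gamma$ vanishes to second order at $y=0$.

For (iii), we show that $\|y_{l-1}\|\in[3/4,5/4]$ implies $\|x_l^+\|>3$ and $\|y_l\|\in[3/4,5/4]$. Write $x=x_l$. The $X_l$ block of $\nabla\Phi+\theta z$ is
\[
Ax^--A\varphi'(\|x^+\|)\frac{x^+}{\|x^+\|}+\theta x+\eta,\qquad\|\eta\|\le A-1,
\]
where $\eta$ comes from the two coupling terms. Testing it against $x^-$ gives $\|x^-\|\le1$.

If $\|x^+\|\in[2,3]$, its inner product with $x^+/\|x^+\|$ is at most $-A+0.3+A-1=-0.7$. This is impossible. If $\|x^+\|<2$, then $\gamma$ vanishes near $x$ and $\|x\|<3$, so $\eta=-y_{l-1}y_{l-1}^\top$. Test against the unit matrix $y_{l-1}y_{l-1}^\top/\|y_{l-1}\|^2$. The first two terms contribute at most $0$, so the result is at most $0.2-9/16<-0.1$. This is also impossible. Hence $\|x^+\|>3$ and $\|\gamma(x)\|=1$.

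Now write $y=y_l$. We have $|(r\chi(r))'|\le3$ for all $r$. If $\|y\|\ge5$, the radial component of the $Y_l$ block is therefore at least $5M-3M-G_1>0.1$. So $\|y\|<5$, and $\|(M+\theta)y-M\gamma(x)\|\le G_1+0.1$. This gives $\|y-\gamma(x)\|\le(G_1+0.2)/M\le1/4$, which completes the induction. \qed

\subsection{Proof of Lemma~\ref{lem:decor}}
For a subspace $W\subseteq Y_j$ and $I\subseteq[D]$, put $W_j=W$. For $l>j$ put $N_l=\Sym(W_{l-1})$ and $W_l=N_l\oplus\RB^I$. Let
\[
\LM(W,I)=\PM_j\oplus W_j\oplus N_{j+1}\oplus W_{j+1}\oplus\dots\oplus N_K\oplus W_K .
\]
Let $p(z)$ be the vector $-M\chi(\|y_j\|)\gamma(x_j)\in X_j\subseteq Y_j$, placed in the block $Y_j$. We claim that
\begin{equation}\label{eq:closed}
z\in\LM(W,I)\quad\Longrightarrow\quad\nabla\Phi(z)-p(z)\in\LM(W,I).
\end{equation}
For $l>j$, the gradient in $x_l$ is a linear combination of $x_l^+$, $x_l^-$, $y_{l-1}y_{l-1}^\top$ and the $X_l$ component of $y_l$. All of these lie in $N_l$. For $l\ge j$, the gradient in $y_l$ is a linear combination of $y_l$ and $x_{l+1}y_l$ (absent for $l=K$), plus $-M\chi(\|y_l\|)\gamma(x_l)$. The first two lie in $W_l$. The last lies in $N_l$ if $l>j$, and equals $p(z)$ if $l=j$. This proves \eqref{eq:closed}.

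Define $E(I)=\LM(X_j\oplus\RB^I,I)$. These are coordinate subspaces with the stated intersections. They are invariant under rounding and, by \eqref{eq:closed}, under $\nabla\Phi$. Let $J_a$ be the index of $\zeta_a$ and let $I_a=\{J_1,\dots,J_a\}$. By induction, $\nabla\Phi(\tilde z_a)\in E(I_{a-1})$ and $g_a\in E(I_a)$. So the coordinate $e_{K,J_a}$ equals $\pm s$ in $g_a$ and $0$ in all earlier vectors. This proves linear independence, also for $\nu=0$.

We prove the angle bound first for $\nu=0$. Let $W^a\subseteq Y_j$ be the span of the $Y_j$ blocks of $p(z_b)+\zeta_b$ for $b\le a$. By \eqref{eq:closed} and induction, $g_a\in\LM(W^a,I_a)$. Let $W$ be the last of the spaces $W^a$, and let $c_l$ be the norm of $\Pi_{E(\emptyset)}$ restricted to the corresponding $W_l$.

A combination of the generators of $W$ with coefficients $\alpha$ has a component of squared norm at most $M^2n\|\alpha\|^2$ in $X_j$. Its component in $\RB^D$ has squared norm exactly $s^2\|\alpha\|^2$. Hence $c_j^2\le(1+s^2/(M^2n))^{-1}$.

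Let $P$ be the projection onto $W_{l-1}$, and let $P_0$ be the projection onto the $Y_{l-1}$ block of $E(\emptyset)$. For $x\in N_l$,
\[
\|\Pi_{E(\emptyset)}x\|=\|P_0PxPP_0\|\le c_{l-1}^2\|x\|.
\]
The summand $\RB^I$ of $W_l$ is orthogonal to $E(\emptyset)$, so also $c_l\le c_{l-1}^2$. On all blocks outside $\PM_{j+k}$, the projection thus has norm at most $c_j^{2^k}\le\omega/2$.

Finally, suppose the bound $\omega$ fails along a sequence $\nu\to0$. Pass to a subsequence on which the length and the noise vectors are fixed and all $z_a$ converge. Then the $g_a$ converge. Their projections onto $\PM_{j+k}^\perp$ remain independent in the limit, by the triangular structure above. So all the spans involved converge. The limit is a sequence with $\nu=0$ that violates the bound $\omega/2$, a contradiction. \qed

\section{Proof of Theorem~\ref{thm:lower}}

\subsection{The instance}
We construct $C$-smooth functions with gap at most $CK$ and variance at most $\sigma^2$, on which $\|\nabla F(\hat w)\|>1/25$ with probability at least $1/2$. Rescaling so that gradients are multiplied by $100\epsilon$ then proves the theorem, with $K=\Theta(\kappa)$ and with $\sigma^2$ below replaced by $\Theta(\bar B)$.

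Fix $m,T,B,K$ and $\sigma$. We choose $D$ large, then $\nu$ small, then $d$ large. We write $o(1)$ for terms that can be made arbitrarily small in this order. Let $U:E\to\RB^d$ have independent $N(0,1/d)$ entries, let $R=10(1+2C_0)\sqrt K$, and define
\[
F(w)=\chi(\|w\|/R)\,\Phi(U^\top w)+A'(\|w\|-R)_+^2 ,
\]
where $A'$ is a large absolute constant. Call $U$ \emph{good} if $\|U^\top U-I\|_{\rm op}\le1/(50(1+20C_0R))$. This has probability $1-o(1)$ and implies $\|U\|_{\rm op}\le2$.

Let $U$ be good. On $\|w\|\le10R$ we have $\|\nabla\Phi(U^\top w)\|\le1+20C_0R$ and $|\Phi(U^\top w)|\le CR^2$. So $F$ is $C$-smooth, and its gap is at most $C_0K$. Moreover,
\begin{equation}\label{eq:stat}
\|\nabla F(w)\|\le1/25\quad\Longrightarrow\quad\|w\|<5R\ \text{ and the $X_K$ block of $U^\top w$ has norm at least }3 .
\end{equation}
To see this, note that $\|\nabla F(w)\|\ge8A'R-CR>1$ when $\|w\|\ge5R$. Otherwise $\nabla F(w)=U\nabla\Phi(z)+\theta w$, with $z=U^\top w$ and $\theta\ge0$. If $\theta>0$, then $\|w\|>R$, and testing against $w$ with Lemma~\ref{lem:chain}(i) gives $\theta\le(1+2C_0\sqrt K)/R\le0.1$. Applying $U^\top$ gives $\|\nabla\Phi(z)+\theta z\|\le2/25+1/50=0.1$. Now Lemma~\ref{lem:chain}(iii) proves \eqref{eq:stat}.

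It suffices to choose admissible outputs with the following property.
\begin{quote}
$(\star)$ With probability at least $3/4$, $\hat w$ equals a random vector that is independent of $U|_{X_K}$.
\end{quote}
Indeed, if such a vector has norm below $5R$, the $X_K$ block of its image under $U^\top$ has norm $o(1)$ in probability. By \eqref{eq:stat} and averaging, some fixed good $U$ then has failure probability at least $1/2$.

\paragraph{The stochastic gradient.}
For $\|w\|\ge10R$, the gradient does not depend on $U$ and is returned exactly. We treat such a query as a query at $0$ whose answer is ignored. Otherwise let $z=U^\top w$ and $\tilde z=\nu\lfloor z/\nu+V\rfloor$, where the \emph{dither} $V$ is a fresh uniform vector in $[0,1)^{\dim E}$. This is a $\nu$-rounding of $z$. Draw $g\in E$ with mean $\nabla\Phi(\tilde z)$ and variance at most $\sigma^2/8$ given $\tilde z$, as specified below. Put
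\[
\hat g=\chi(\|w\|/R)\,Ug+\Phi(\tilde z)\,\nabla\big[\chi(\|w\|/R)\big]+\nabla\big[A'(\|w\|-R)_+^2\big].
\]
For good $U$, the bias $\beta(w)=\nabla F(w)-\EB\hat g$ is $O(\nu)$, with a constant that does not depend on $w$, $U$ or $d$. The oracle returns $\hat g+\beta(w)/\nu$ with probability $\nu$, and $\hat g$ otherwise. It is unbiased. Its standard deviation is at most $\sigma/\sqrt2+O(\sqrt\nu)\le\sigma$. With probability $1-o(1)$, the correction $\beta(w)/\nu$ never occurs during the run.

\paragraph{Projected runs.}
We compare the true run with runs that omit the correction and replace $z$ by $\Pi U^\top w$, for certain orthogonal projections $\Pi$. In each case, given $w$ and $\Pi$, the restriction of $U$ to $\ker\Pi$ will still have its original Gaussian law. Then
\[
\EB\|(I-\Pi)U^\top w\|_1\le10R\dim E/\sqrt d .
\]
With a common dither, two points $z,z'$ have different roundings with probability at most $\|z-z'\|_1/\nu$. By a union bound over the queries, the projected run and the true run agree with probability $1-o(1)$.

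\subsection{Proof of part (a)}
Let $p=\min\{1,8C_0^2/\sigma^2\}$. Obtain $g$ from $\nabla\Phi(\tilde z)$ by multiplying the block after the last nonzero block of $\tilde z$ by $Z/p$, where $Z\sim\mathrm{Bernoulli}(p)$. By Lemma~\ref{lem:chain}(ii), the variance is at most $\sigma^2/8$.

Let $Z_{i,t}\sim\mathrm{Bin}(B,p)$ count the successes of worker $i$ in iteration $t$. Fix an integer $r\ge0$. Starting from $j_0=\ell_{i,0}=0$, define
\[
\ell_{i,t}=\max\{\ell_{i,t-1},j_{t-1}\}+Z_{i,t},\qquad
j_t=\max\{j_{t-1}+r,\ \text{the $(q+1)$-th largest }\ell_{i,t}\}.
\]
At most $q$ workers have $\ell_{i,t}>j_t$. The adversary uses Lemma~\ref{lem:drop} to ignore them.

The current \emph{level} of worker $i$ in iteration $t$ is $\max\{\ell_{i,t-1},j_{t-1}\}$ plus its successes so far in that iteration. In the projected run, let $\Pi$ project onto the first $\ell$ blocks, where $\ell$ is the current level. Condition on all Bernoulli variables. By Lemma~\ref{lem:chain}(ii) and induction, a worker at level $\ell$ has seen only functions of $U$ on the first $\ell$ blocks. Likewise, $u_t$ depends on $U$ only through the first $j_t$ blocks. So the comparison of runs applies, and $(\star)$ holds if $\Pr(j_T<2K-1)\ge0.9$.

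Let $P_t=\sum_i(\ell_{i,t}-j_t)_+$. We have
\[
(\ell_{i,t}-j_{t-1}-r)_+\le(\ell_{i,t-1}-j_{t-1})_++(Z_{i,t}-r)_+ .
\]
If $j_t>j_{t-1}+r$, then at least $q+1$ workers have $\ell_{i,t}\ge j_t$. Therefore
\[
P_t+(q+1)(j_t-j_{t-1}-r)\le P_{t-1}+\sum_i(Z_{i,t}-r)_+ .
\]
Summing over $t$ gives $\EB j_T\le T\mu_r$, where $\mu_r=r+\EB(Z_{1,1}-r)_+/\delta$. By Markov's inequality, the algorithm fails if $T\le K/(10\mu_r)$. The three bounds follow from $\mu_0=Bp/\delta$, $\mu_1\le1+(Bp)^2/\delta$ and $\mu_B=B$.

For a mini-batch algorithm take $p=1$. Each worker chooses its point at the start of the iteration. The same induction then works with $j_t=t$, and gives $T\ge2K-1$. \qed

\subsection{Proof of part (b)}
Let $g=\nabla\Phi(\tilde z)+\zeta$, where $\zeta$ is a noise vector with a uniform sign, a uniform index and $s^2=\sigma^2/(8K)$. With probability $1-o(1)$, all indices in the run are distinct.

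Put $n=KB$, $\rho=20R$ and $\omega=\delta/(200\sqrt K)$. Since $\log(1+x)\ge1/(1+1/x)$, condition \eqref{eq:k} holds for an integer
\[
k=O\Big(\log\big(K(1+B/\sigma^2)\log(1/\delta)\big)\Big).
\]
After rescaling, $k=O(\Lambda)$. We show that the algorithm fails if $1+Tk<K$.

Let $j_t=1+tk$. Let $\FM_t$ be generated by the seed, the noise vectors of the first $t$ iterations, and $U|_{\PM_{j_t}}$. We construct $\FM_t$-measurable vectors $u_t$ recursively. Suppose that $u_1,\dots,u_{t-1}$ have been defined, and feed them to the workers whether or not they are admissible. Write $j=j_{t-1}$.

\paragraph{Step 1: a projected run.}
Consider the first $t$ iterations of one worker. At its $a$-th query $w_a$, let $\Pi$ project onto $\PM_j+\spn(g_1,\dots,g_{a-1})$, using that worker's own vectors $g_b$. Put $z_a=\Pi U^\top w_a$. Replace $z_a$ by $0$ if its norm exceeds $20R$, which never happens for good $U$.

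The vectors $w_a$ and $z_a$ are determined by $\FM_{t-1}$, the worker's earlier noise vectors and dithers, and $Ug_1,\dots,Ug_{a-1}$. Revealing a Gaussian matrix along adaptively chosen directions leaves it Gaussian on their orthogonal complement. So the comparison of runs applies. When the indices are distinct, Lemma~\ref{lem:decor} applies to every realization of this projected run.

\paragraph{Step 2: conditional independence.}
Condition on $\FM_t$, with distinct indices. Let $I_i$ be the index set of worker $i$. Put
\[
Q_0=E(\emptyset)\cap\PM_{j+k}^\perp,\qquad Q_i=E(I_i)\cap E(\emptyset)^\perp\cap\PM_{j+k}^\perp .
\]
These are mutually orthogonal coordinate subspaces. Hence the restrictions $U_0,U_1,\dots,U_m$ of $U$ to them are independent Gaussian matrices. The projected run of worker $i$ depends only on $U_0$, $U_i$ and its own dithers. So the messages of iteration $t$ are independent given $U_0$.

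\paragraph{Step 3: weak dependence on $U_0$.}
Fix worker $i$ and its dithers. Let $g_a'$ be the projection of $g_a$ onto $\PM_{j+k}^\perp$. It is determined by $Ug_1',\dots,Ug_{a-1}'$. By Lemma~\ref{lem:decor} and $\omega<1$, the $Q_i$ components of the $g_a'$ are linearly independent. Gram--Schmidt on these components gives vectors $r_a+v_a\in\spn(g_1',\dots,g_a')$, with $r_a\in Q_0$ and with $v_a\in Q_i$ orthonormal. The lemma gives, for every coefficient vector $\alpha$,
\[
\Big\|\sum_a\alpha_ar_a\Big\|^2\le\frac{\omega^2}{1-\omega^2}\|\alpha\|^2,\qquad\text{so}\qquad\sum_ar_ar_a^\top\preceq2\omega^2I .
\]

The worker's message is a function of the observations $O_a=U_0r_a+U_iv_a$. The vectors $r_a$ and $v_a$ are functions of the earlier observations. Given $U_0$ and those observations, $O_a$ has law $N(U_0r_a,I/d)$. The score of the observations with respect to $U_0$ is therefore
\[
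\mathcal S=d\sum_a(O_a-U_0r_a)r_a^\top .
\]
Its summands are martingale differences. For every matrix $\Delta$,
\[
\EB[\langle\mathcal S,\Delta\rangle^2\mid U_0]=d\,\EB\Big[\sum_a\|\Delta r_a\|^2\,\Big|\,U_0\Big]\le2d\omega^2\|\Delta\|_F^2 .
\]

Let $h$ be a bounded real function of the message, and let $\bar h(U_0)=\EB[h\mid U_0]$. The $r_a$ are bounded, so we may differentiate the Gaussian density under the integral. This gives $\nabla\bar h=\EB[h\mathcal S\mid U_0]$. By Cauchy--Schwarz, $\|\nabla\bar h\|_F^2\le2d\omega^2\EB[h^2\mid U_0]$. The Gaussian Poincar\'e inequality, $\mathrm{Var}(\bar h)\le d^{-1}\EB\|\nabla\bar h\|_F^2$, now yields
\[
\mathrm{Var}(\bar h)\le2\omega^2\,\EB h^2 .
\]
Sum this over the coordinates of a vector-valued $h$, and average over the dithers using Jensen's inequality. The hypothesis of Lemma~\ref{lem:public} follows, with $\Theta=U_0$ and $\tau=2\omega^2$.

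\paragraph{Step 4: the adversary.}
Let $u_t$ be the vector given by Lemma~\ref{lem:public} for the law of the projected messages conditional on $\FM_t$. If two indices collide, put $u_t=0$. Then $u_t$ is $\FM_t$-measurable. By Step 1, it is admissible for the true messages except with probability
\[
4e^{-\delta m/1700}+1600\,\omega^2/\delta^2+o(1).
\]
We have $T<K$ and $\delta m\ge C\log\kappa$. So the sum of these probabilities over all iterations is below $1/4$.

The adversary returns $u_t$ whenever it is admissible. Otherwise it returns the vector of Lemma~\ref{lem:drop}. With probability at least $3/4$, the output thus equals the vector computed from the seed, $u_1,\dots,u_T$ and the server's fresh bits. Since $j_T<K$, that vector is independent of $U|_{X_K}$. This is $(\star)$, so every successful algorithm has $T\ge(K-1)/k$. \qed

\end{document}
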